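# A Sharp Two-Thirds Law for Inexact Over-The-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning (OTA-FL), clients solve proximal subproblems approximately and the server receives a noisy sum of their updates. We determine what any server algorithm can achieve when each subproblem is solved to accuracy $\zeta$ in objective value. For $L$-smooth losses with heterogeneity $H$, the smallest squared gradient norm that can be guaranteed for all dimensions and network sizes is
$$(1+o(1))\;9\,(LH\zeta/2)^{2/3}\qquad\text{as }L\zeta/H^2\to0 .$$
A fixed proximal parameter and a server step size attain this floor at every signal-to-noise ratio (SNR). No server improves the constant, even over a noiseless channel. The exponent $2/3$ persists for one-dimensional strongly convex losses and unlimited rounds, whereas separate links to the clients allow a floor of order $L\zeta$. It follows that the rate $O((\hat KT)^{-1/2})$, with $\hat K$ clients in each of $T$ rounds, is attainable exactly when $\zeta=O((\hat KT)^{-3/4})$. The larger tolerance stated for the RoCo-FL algorithm is therefore insufficient for every server. For losses with $q+1$ bounded derivatives, the optimal exponent is $2q/(2q+1)$.

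## I. Introduction

Federated learning trains a shared model on data held by many devices. Over a wireless uplink, the devices can transmit analog updates simultaneously and let the channel add them [2]. This saves bandwidth, but the server hears only the aggregate. Devices also differ in their data and computing power. FedProx [3] accommodates these differences by asking each client for an approximate solution of a proximal subproblem.

Shaban, Shah and Prasad [1] combine these ideas in RoCo-FL. One of their two main theorems concerns *zeroth-order inexactness*, under which a client may return any point whose subproblem value is within $\zeta$ of the minimum. It states an $O((\hat KT)^{-1/2})$ stationarity rate for a tolerance $\zeta$ of the same order. That tolerance also appears in Theorem 1 of the arXiv version of Yuan and Li [4]. We ask how large the tolerance can be if everything on the server side may be redesigned.

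The closest earlier results analyze particular methods. Li and Richtárik [5] bound the neighborhood reached by extrapolated FedProx with inexact solves, under strong convexity and interpolation. Wang [6] bounds the bias of the averaged proximal map for strongly convex losses, including the effect of inexact solves. Jha, Mayekar and Tyagi [7] prove lower bounds for OTA optimization, but these measure a slowdown caused by channel noise and vanish as the number of rounds grows.

Lower bounds for biased gradient oracles [8], [9] let an adversary choose the bias. Here, part of the bias is client drift, which is determined by the losses. A server might cancel it by shifting the broadcast model or by comparing several proximal parameters. Both ideas succeed in nearby settings (Proposition 1 and Theorem 4), so a lower bound must rule them out.

### A. Contributions

- **The floor and its constant.** We prove that the optimal error is asymptotically $9(LH\zeta/2)^{2/3}$, under full participation and under sampling from a large population. The lower bound covers all randomized, adaptive server algorithms.
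- **The admissible tolerance.** The rate stated in [1, Theorem 2] requires $\zeta=O((\hat KT)^{-3/4})$, and this suffices. At the tolerance allowed there, the optimal error is $\Theta((\hat KT)^{-1/3})$.
- **The cost of aggregation.** For one-dimensional strongly convex losses and unlimited rounds, the floor is at least of order $K^2L\zeta$ until it reaches $(LH\zeta)^{2/3}$, where $K$ is the number of clients.
- **Smoother losses.** We find the optimal exponent for every order of smoothness.

To our knowledge, these are the first lower bounds for arbitrary servers that receive aggregated, function-value-inexact proximal updates. Table I summarizes the results. Section II gives the model, Section III the upper bound and Section IV the lower bounds. Section V concludes, and the proofs are in the Appendix.

**Table I.** Optimal floors for small $\zeta$ and sufficiently many clients.

| Server observes | Losses | Floor | Result |
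|---|---|---|---|
| Aggregate | smooth, Lipschitz, high dimension | $(9+o(1))(LH\zeta/2)^{2/3}$ | Thms. 1, 2 |
| Aggregate | smooth, strongly convex, $d=1$ | $\Theta((LH\zeta)^{2/3})$ | Thms. 1, 3 |
| Aggregate | $q+1$ bounded derivatives | $\Theta(\zeta^{2q/(2q+1)})$ | Thm. 4 |
| Every client separately | smooth, Lipschitz | $O(L\zeta)$ | Prop. 1 |

## II. Problem Statement and Proposed Algorithm

There are $K$ clients with losses $f_k:\mathbb R^d\to\mathbb R$. We write $\mathbb E_k$ for the uniform average over clients and $F=\mathbb E_kf_k$.

**Assumption 1.** Each $\nabla f_k$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 2** ($(B,H)$-local gradient dissimilarity, LGD). For all $\theta$,
$$\mathbb E_k\|\nabla f_k(\theta)\|^2\le B^2\|\nabla F(\theta)\|^2+H^2 .$$

The $G$-Lipschitz losses of [1, Theorem 2] satisfy Assumption 2 with $H=G$ and any $B\ge0$.

**Definition 1.** Given $\theta$ and $\lambda>L$, let $h_k(y)=f_k(y)+\frac\lambda2\|y-\theta\|^2$. A point $\theta_k$ is *$\zeta$-inexact* if $h_k(\theta_k)\le\min h_k+\zeta$.

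### A. Communication Model

Round $t=0,\dots,T-1$ has four steps.

1. The server broadcasts $\theta^t$ and $\lambda^t>L$.
2. A $\zeta$-inexact point $\theta_k^t$ is fixed for each client.
3. A uniformly random set $\mathcal S^t$ of $\hat K$ clients is drawn, independently of the past.
4. Using the precoder of [1], [2], the server receives
$$\mathbf y^t=\sqrt{p^t}\sum_{k\in\mathcal S^t}(\theta^t_k-\theta^t)+\mathbf w^t,\qquad p^t=\frac P{M^t},\qquad M^t=\mathbb E_k\|\theta_k^t-\theta^t\|^2,$$
where $\mathbf w^t\sim\mathcal N(0,\sigma^2I_d)$.

The SNR is $\tau=P/(d\sigma^2)$. The server is also told $\mathcal S^t$ and $M^t$ exactly. If $M^t=0$, it knows that all updates vanish.

A *server algorithm* chooses its broadcasts and its output $\hat\theta$ as arbitrary randomized functions of its observations. Its *error* is $\mathbb E\|\nabla F(\hat\theta)\|^2$. As in [1], a guarantee must hold for every admissible local solver. An *instance* therefore consists of losses satisfying Assumption 1 and a rule for selecting $\zeta$-inexact points. In our lower bounds, this rule is a deterministic function of $(k,\theta,\lambda)$.

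For $H,\zeta>0$, define
$$\Gamma=\frac{H^2}{L\zeta},\qquad \varepsilon_*=3\Big(\frac{LH\zeta}2\Big)^{1/3},\qquad \lambda_*=L(2\Gamma)^{1/3}.$$

### B. Proposed Algorithm

We add a server step size to RoCo-FL, as is standard in federated optimization [5], [10]. The choice $\eta=1/\lambda$ recovers RoCo-FL.

> **Algorithm 1.** Start at $\theta^0=0$. In each round, broadcast $(\theta^t,\lambda)$ and set
> $$\hat g^t=-\frac{\lambda\,\mathbf y^t}{\hat K\sqrt{p^t}},\qquad\theta^{t+1}=\theta^t-\eta\hat g^t,$$
> with $\hat g^t=0$ if $M^t=0$. Output one of $\theta^0,\dots,\theta^{T-1}$ uniformly at random.

## III. Convergence Analysis: $\zeta$-inexactness

The upper bound follows from the standard analysis of biased gradient descent [11], with the constants tracked. Let
$$\varepsilon_\lambda=\frac{\lambda\sqrt{2(\lambda+L)\zeta}+LH}{\lambda-L},\qquad \beta=\frac{BL}{\lambda-L},\qquad \omega=\frac{\mathbf 1\{\hat K<K\}}{\hat K}+\frac1{\hat K^2\tau}.$$

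**Theorem 1.** Let Assumptions 1 and 2 hold, with $\lambda\ge2L$, $\eta\le1/L$ and $\alpha:=1-\beta-8L\eta\omega B^2>0$. The error of Algorithm 1 is at most
$$\frac1\alpha\left[\frac{2\Delta}{\eta T}+2L\eta\omega(H+\varepsilon_\lambda)^2+\frac{\varepsilon_\lambda^2}{1-\beta}\right].$$

With $\eta=1/(L\sqrt T)$, the bound tends to $\varepsilon_\lambda^2/(1-\beta)^2$ at every SNR. For $\lambda\gg L$,
$$\varepsilon_\lambda\approx\sqrt{2\lambda\zeta}+LH/\lambda .$$
The first term is solver error and the second is client drift. Their sum is minimized at $\lambda_*$, where it equals $\varepsilon_*$. The next section shows that no server improves on this balance.

## IV. Lower Bounds: $\zeta$-inexactness

### A. The Floor under Full and Partial Participation

**Theorem 2.** For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $\Gamma\ge C$ and $L\Delta\ge\varepsilon_*^2$. Let $K$ be even and $d\ge K/2+C\Gamma^{2/3}\log(2T)$. Suppose that either

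- (a) $\hat K=K\ge C\Gamma^{1/6}$, or
- (b) $K\ge C\hat KT$.

Then every $T$-round server algorithm has error at least $(1-\delta)\varepsilon_*^2$ on some instance with $H$-Lipschitz losses. This holds for every $\sigma\ge0$. In case (b), it holds even if the server hears each sampled client separately and without noise.

In the construction, the global gradient has a hidden component of size nearly $\varepsilon_*$. Each client drifts in its own direction, along which that component decays at nearly the largest rate smoothness allows. When $\lambda$ is large, the tolerance conceals the component. When $\lambda$ is small, the client has drifted out of the region where it exists. One broadcast can compensate for the drift of only a bounded number of clients.

Fix $\hat K$, or take $\hat K=K$ throughout. Let $\mathcal R_T$ be the supremum, over $d$ and $K$, of the minimax $T$-round error at SNR $\tau$ under Assumptions 1 and 2. It is non-increasing in $T$. Theorem 1 with $\lambda=\lambda_*$ and Theorem 2 give the main result.

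**Corollary 1 (Sharp floor).** Fix $B\ge0$ and $\tau>0$, and let $L\Delta\ge\varepsilon_*^2$. As $\Gamma\to\infty$,
$$\lim_{T\to\infty}\mathcal R_T=(1+o(1))\,9\,(LH\zeta/2)^{2/3}.$$
The same holds for the smaller class of $H$-Lipschitz losses.

**Corollary 2 (Admissible tolerance).** Consider $G$-Lipschitz losses with $L,G,\Delta,\tau$ fixed. Let $T\ge\hat K$ and $N=\hat KT$. For all sufficiently small $\zeta$,
$$c\,\zeta^{2/3}\le\mathcal R_T\le C\,(N^{-1/2}+\zeta^{2/3}),$$
where $c,C>0$ depend only on the fixed parameters. Hence $\mathcal R_T=O(N^{-1/2})$ if and only if $\zeta=O(N^{-3/4})$.

Theorem 2 of [1] allows $\zeta=G/(3L\sqrt N)$ and asserts error $O(N^{-1/2})$, uniformly in $d$ and $K$ at fixed SNR. Corollary 2 shows that the optimal error at this tolerance is $\Theta(N^{-1/3})$. That theorem is therefore false as stated, and changing the server cannot restore it. Its proof bounds the gradient residual of a $\zeta$-inexact point by $2L\zeta$, whereas the correct order is $\sqrt{\lambda\zeta}$.

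**Fading.** The proof of case (b) needs only that $K\ge C$ and that each client is active with conditional probability at most $1/(CT)$, independently of the instance. It thus also covers the threshold-based selection of [1] when clients clear the threshold this rarely.

### B. Unlimited Rounds and Convex Losses

Theorem 2 uses non-convex losses and a dimension that grows with $\log T$. The exponent needs neither.

**Theorem 3.** Let $d=1$ and $\hat K=K\ge1$. For every $T$ and $\sigma\ge0$, every server algorithm has error at least
$$c\,\min\big\{K^2L\zeta,\;L\zeta+(LH\zeta)^{2/3},\;L\Delta\big\}$$
on some instance with $\frac L2$-strongly convex losses satisfying $(1,H)$-LGD. Here $c>0$ is absolute. If $\Gamma\ge1$, the losses may instead be taken convex and $H$-Lipschitz.

Theorem 1 with $B=1$ and $\lambda=\max\{\lambda_*,4L\}$ attains the middle term up to a constant. The output $\hat\theta=0$ has error at most $2L\Delta$. So Theorem 3 is tight whenever $K\ge\Gamma^{1/6}$.

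Separate links remove the heterogeneity term. The idea is the per-client shift behind dual-variable methods such as FedPD [12].

**Proposition 1.** Suppose the losses are $G$-Lipschitz and the server receives every $\theta_k^t$ separately and without noise. Then it can achieve error at most $32L\zeta+o(1)$ as $T\to\infty$.

**System-level implication.** For Lipschitz losses, superposition multiplies the worst-case floor by at least a constant times $\min\{K^2,\Gamma^{1/3}\}$, provided $\Gamma\ge1$ and $L\Delta\ge\varepsilon_*^2$. More transmit power or more rounds cannot recover this loss.

### C. Smoother Losses

With more derivatives, the server can cancel part of the drift by Richardson extrapolation in $1/\lambda$. Mangold et al. [13] use the analogous device for the step size of FedAvg.

**Theorem 4.** Fix an integer $q\ge1$ and positive numbers $\Delta,\tau,L_1,\dots,L_{q+1}$, with $L=L_2$. Consider $C^{q+1}$ losses whose $j$-th derivatives have operator norm at most $L_j$. Under full participation with $K\ge C\zeta^{-1/(4q+2)}$, in any dimension, the minimax error as $T\to\infty$ is
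$$\Theta\big(\zeta^{2q/(2q+1)}\big)\qquad(\zeta\to0).$$
All constants depend only on the fixed parameters.

## V. Conclusions

With aggregated proximal updates, function-value inexactness and heterogeneity combine into a floor of $9(LH\zeta/2)^{2/3}$. One fixed proximal parameter attains it asymptotically, and no server algorithm does better. This identifies $(\hat KT)^{-3/4}$ as the tolerance needed for the usual non-convex rate.

**Limitations and Future Directions.** The bounds are worst-case over the solvers allowed by Definition 1. A particular solver, or clients that keep dual variables, may do better. We have not determined the floor for $K\ll\Gamma^{1/6}$, the sharp constant in fixed dimension, or the error under partial participation when clients return many times. The first-order inexactness model of [1] is not treated here.

## VI. Appendix

The function $h_k$ is $(\lambda-L)$-strongly convex and $(\lambda+L)$-smooth. Its unique minimizer $\theta_k^*$ therefore satisfies
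$$\frac{\|\nabla h_k(y)\|^2}{2(\lambda+L)}\le h_k(y)-\min h_k\le\frac{\lambda+L}2\|y-\theta_k^*\|^2. \tag{1}$$

### A. Proof of Theorem 1

Fix a round and put $g_k=\lambda(\theta-\theta_k)$ and $e_k=g_k-\nabla f_k(\theta)$. Since $\nabla h_k(\theta_k)=\nabla f_k(\theta_k)-g_k$, (1) gives
$$\|e_k\|\le\sqrt{2(\lambda+L)\zeta}+\tfrac L\lambda\big(\|\nabla f_k(\theta)\|+\|e_k\|\big).$$
Rearranging, Minkowski's inequality and Assumption 2 yield $(\mathbb E_k\|e_k\|^2)^{1/2}\le\varepsilon_\lambda+\beta\|\nabla F\|$. Since $\beta<1$ and $\beta\le B$,
$$\|\mathbb E_ke_k\|^2\le\frac{\varepsilon_\lambda^2}{1-\beta}+\beta\|\nabla F\|^2,\qquad \mathbb E_k\|g_k\|^2\le8B^2\|\nabla F\|^2+2(H+\varepsilon_\lambda)^2 .$$
Given the local solutions, $\hat g$ has mean $\mathbb E_kg_k$ and variance at most $\omega\,\mathbb E_k\|g_k\|^2$.

For any random direction $\hat g$ and $\eta\le1/L$, smoothness gives
$$\|\nabla F(\theta)\|^2\le\tfrac2\eta\,\mathbb E[F(\theta)-F(\theta-\eta\hat g)]+\|\mathbb E\hat g-\nabla F(\theta)\|^2+L\eta\,\mathbb E\|\hat g-\mathbb E\hat g\|^2. \tag{2}$$
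Substitute the bounds above, move the $\|\nabla F\|^2$ terms to the left, and average over $t$. ∎

### B. Proof of Theorem 2

It suffices to prove the bound $(1-16\delta)\varepsilon_*^2$ for $\delta<1/16$. Hiding a random direction is a standard technique in oracle lower bounds; see, e.g., [14]. Set
$$\varepsilon=(1-4\delta)\varepsilon_*,\qquad \ell=\frac{(1+\delta)\varepsilon}L,\qquad A=H-5\varepsilon,\qquad R=\frac{10}\delta .$$
Since $\varepsilon_*/H=3(2\Gamma)^{-1/3}$, a large $C$ ensures $11\varepsilon\le\delta H$.

#### 1) The losses

Let $b(s)=(1-|s|)_+$ and
$$\Psi(z,r)=\frac12\int_{r-z}^{r+z}b(s)\,ds .$$
Then $|\Psi|\le\frac12$ and $\|\nabla\Psi\|\le1$. Almost everywhere, the Hessian has eigenvalues $b'(r+z)$ and $-b'(r-z)$, so $\Psi$ is $1$-smooth. From $\partial_z\Psi=\frac12[b(r+z)+b(r-z)]$ we get
$$(1-|r|-|z|)_+\le\partial_z\Psi(z,r)\le\min\{1,(1+r+|z|)_+\}. \tag{3}$$

Define two radial profiles:

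- $W(s)=3s^2/(2R)$ for $s\le R$, and $W(s)=3s-3R/2$ for $s\ge R$.
- $\chi(s)=1$ for $s\le R$, $\chi(s)=\cos^2\frac{\pi(s-R)}{2R}$ on $[R,2R]$, and $\chi(s)=0$ for $s\ge2R$.

Split $\mathbb R^d=\mathbb R^{K/2}\oplus\mathbb R^n$, and call the second summand the *hidden block*. Let $v_1,\dots,v_K$ be the standard basis vectors of the first summand and their negatives. For a unit vector $u$ in the hidden block, define
$$\psi_k^u(x)=W(\|x\|)+\chi(\|x\|)\,\Psi(\langle u,x\rangle,\langle v_k,x\rangle),$$
$$f_k^u(\theta)=A\langle v_k,\theta\rangle+\varepsilon\ell\,\psi_k^u(\theta/\ell).$$

The function $\chi(\|x\|)$ is $(2/R)$-Lipschitz and $(5/R^2)$-smooth, and $u\perp v_k$. Hence $\|\nabla\psi_k^u\|\le5$, and $\psi_k^u$ has smoothness constant at most
$$\tfrac3R+1+\tfrac4R+\tfrac5{2R^2}\le1+\delta.$$
Thus $f_k^u$ is $H$-Lipschitz and $L$-smooth. The linear terms cancel in the average $F^u$. So $F^u(0)=0$ and $F^u\ge-\varepsilon\ell/2\ge-\Delta$.

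#### 2) The exact local solutions

Fix a broadcast $(\theta,\lambda)$. Let $U$ be the subspace of the hidden block orthogonal to $\theta$. Put
$$x=\theta/\ell,\qquad D=A/(\lambda\ell),\qquad R'=2R+5,\qquad J=9R'^2/\delta^2.$$
Call client $k$ *exceptional* if $\|x-Dv_k\|\le R'$ and $\langle v_k,x\rangle>\delta$. Call it *regular* otherwise.

**Lemma 1.** At most $J$ clients are exceptional. There are $y_k\in U^\perp$ and $t_k\in\mathbb R$, depending only on $(k,\theta,\lambda)$, such that the exact solution for $f_k^u$ is $y_k+t_ku$ for every unit $u\in U$. Moreover,
$$\sqrt{\tfrac{\lambda+L}2}\,|t_k|\le\begin{cases}\varepsilon/\sqrt L&\text{for every }k,\\(1-2\delta)\sqrt\zeta&\text{for regular }k.\end{cases} \tag{4}$$

*Proof.* Distinct $v_k$ are at distance at least $\sqrt2$. If $D>2R'$, at most one client therefore satisfies $\|x-Dv_k\|\le R'$. If $D\le2R'$ and some client is exceptional, then $\|x\|\le3R'$. In that case at most $J$ coordinates of $x$ exceed $\delta$ in absolute value. This proves the count.

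Let $Q$ be an orthogonal map fixing $U^\perp$ pointwise. Replacing $u$ by $Qu$ and the argument $y$ by $Qy$ leaves $h_k(y)$ unchanged. Uniqueness gives $\theta_k^*(Qu)=Q\theta_k^*(u)$. Choosing $Q$ to fix $u$ and negate $U\cap u^\perp$ shows that the $U$-component of $\theta_k^*(u)$ is parallel to $u$. Varying $Q$ shows that $y_k$ and $t_k$ do not depend on $u$.

Put $x_k=\theta_k^*/\ell$ and $\kappa=\varepsilon/(\lambda\ell)<1$. The optimality condition reads
$$x_k=x-Dv_k-\kappa\nabla\psi_k^u(x_k). \tag{5}$$
Let $z_k=\langle u,x_k\rangle=t_k/\ell$ and $r_k=\langle v_k,x_k\rangle$. We may assume $z_k\ne0$. Taking the inner product of (5) with $u$ gives
$$\Big(1+\kappa\,\frac{W'+\chi'\Psi}{\|x_k\|}\Big)z_k=-\kappa\chi\,\partial_z\Psi(z_k,r_k).$$
Here $W'+\chi'\Psi\ge0$, because $W'=3$ wherever $\chi'\neq0$. Hence
$$|t_k|\le\frac\varepsilon\lambda\,\chi(\|x_k\|)\,\partial_z\Psi(z_k,r_k)\le\frac\varepsilon\lambda. \tag{6}$$
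This gives $|z_k|\le\kappa$ and, since $\lambda>L$, the first bound in (4).

Now let $k$ be regular. If $\|x-Dv_k\|>R'$, then (5) gives $\|x_k\|>2R$, so $t_k=0$ by (6). Otherwise $\langle v_k,x\rangle\le\delta$, and (5) gives
$$r_k+|z_k|\le\delta-D+6\kappa=\delta-\frac{H-11\varepsilon}{\lambda\ell}\le\delta-s,\qquad s:=\frac{(1-\delta)H}{\lambda\ell}.$$
By (3) and (6), $|t_k|\le(\varepsilon/\lambda)(1+\delta-s)_+$. We may thus assume $s<1+\delta$. Then
$$\frac L\lambda=\frac{s(1+\delta)\varepsilon}{(1-\delta)H}\le\delta .$$
Using $s(1+\delta-s)^2\le\frac4{27}(1+\delta)^3$ and $\varepsilon_*^3=\frac{27}2LH\zeta$, we obtain
$$\frac{\lambda+L}2t_k^2\le\frac{(1+\delta)^2\varepsilon^3}{2(1-\delta)LH}\,s(1+\delta-s)^2\le\frac{(1+\delta)^5(1-4\delta)^3}{1-\delta}\,\zeta .$$
Finally, $(1+\delta)^4(1-4\delta)\le1$ and $(1+\delta)(1-4\delta)\le1-\delta$. The right side is therefore at most $(1-4\delta)\zeta\le(1-2\delta)^2\zeta$. ∎

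#### 3) The inexact solver

Let $\vartheta=\min\{\delta/R,\ \delta\zeta/(8R\varepsilon\ell)\}$, and write $\theta^{\rm h}$ for the hidden-block component of $\theta$. Call $\theta$ *unaligned* if $|\langle u,\theta\rangle|\le\vartheta\|\theta^{\rm h}\|$. For any other broadcast, the clients return exact solutions.

For an unaligned broadcast, let $\tilde u$ be the normalized projection of $u$ onto $U$. Then $\|u-\tilde u\|\le2\vartheta$, and so
$$\sup|f_k^u-f_k^{\tilde u}|\le4R\vartheta\varepsilon\ell\le\delta\zeta/2 .$$
A point that is $(1-\delta)\zeta$-inexact for $f_k^{\tilde u}$ is therefore $\zeta$-inexact for $f_k^u$.

*Case (a).* Client $k$ returns $y_k+(t_k-\bar t)\tilde u$, where $\bar t=\mathbb E_kt_k$. By (4),
$$\sqrt{\tfrac{\lambda+L}2}\,|\bar t|\le(1-2\delta)\sqrt\zeta+\frac{J\varepsilon}{K\sqrt L}\le(1-\delta)\sqrt\zeta .$$
The last step uses $\varepsilon/\sqrt{L\zeta}\le3\Gamma^{1/6}$ and $C\ge3J/\delta$. By (1), the responses are admissible. Their sum is $\sum_ky_k$, which does not depend on $u$.

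*Case (b).* Regular clients return $y_k$, and exceptional clients return $y_k+t_k\tilde u$. These points are admissible by (1) and (4). The responses of regular clients do not depend on $u$.

In both cases $\tilde u\perp y_k-\theta$. Hence no update's norm depends on $u$, and neither does $M^t$.

#### 4) The error

Draw $u$ uniformly from the unit sphere of the hidden block. Consider a *reference run* in which each active client sends $y_k-\theta$ and the server is given the value of $M^t$ just described. This run is independent of $u$. Couple it to the real run through the same server randomness, sampled sets and channel noise.

For a fixed unit vector $w$, the spherical cap bound [15, Lemma 2.2] states that $\Pr(|\langle u,w\rangle|>\vartheta)\le2e^{-n\vartheta^2/2}$. We have $\vartheta^{-1}=O_\delta(\Gamma^{1/3})$ and $n\ge C\Gamma^{2/3}\log(2T)$. So, with probability at least $1-\delta$, the output and all $T$ broadcasts of the reference run are unaligned.

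In case (b), the reference run samples an exceptional client with probability at most $T\hat KJ/K\le\delta$. Outside these two bad events, the runs coincide by induction on $t$. The real output is thus unaligned with probability at least $1-2\delta$.

Let $\hat\theta=\ell x$ be unaligned. If $\|x\|\ge R$, then $\|\nabla F^u(\hat\theta)\|\ge(3-1-1/R)\varepsilon\ge\varepsilon$. If $\|x\|<R$, then $|\langle u,x\rangle|\le\delta$ and $\mathbb E_k|\langle v_k,x\rangle|\le R\sqrt{2/K}\le\delta$, since $K\ge J$. By (3),
$$\langle u,\nabla F^u(\hat\theta)\rangle\ge(1-2\delta-3\vartheta)\varepsilon\ge(1-3\delta)\varepsilon .$$
Averaged over $u$, the error is at least
$$(1-2\delta)(1-3\delta)^2(1-4\delta)^2\varepsilon_*^2\ge(1-16\delta)\varepsilon_*^2.$$
Some fixed $u$ attains this bound. ∎

### C. Proof of Corollary 2

The lower bound is Theorem 2(b) with $\delta=1/2$. For the upper bound, apply Theorem 1 with $B=0$, $H=G$, $\lambda=\lambda_*$ and $\eta=L^{-1}\sqrt{\hat K/T}$, using $\omega\le(1+1/\tau)/\hat K$. Since $\mathcal R_T$ is non-decreasing in $\zeta$, the equivalence also covers tolerances that are not small. ∎

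### D. Proof of Theorem 3

Let $\phi$ be odd, non-decreasing and Lipschitz, with $\phi=1$ on $[1,\infty)$. Take new parameters $\varepsilon,\ell>0$ and $\mu\ge0$ with $\mu+(\varepsilon/\ell)\operatorname{Lip}(\phi)\le L$. For slopes $a_k$ with mean zero, define two families of losses by
$$(f_k^\pm)'(x)=a_k+\mu x+\varepsilon\phi(x/\ell\mp1).$$
Both are $L$-smooth and $\mu$-strongly convex, and $F^\pm(0)-\inf F^\pm\le\varepsilon\ell$.

We have $(F^+)'\le-\varepsilon$ on $(-\infty,0]$ and $(F^-)'\ge\varepsilon$ on $[0,\infty)$. If the observations have the same law under both families, the error is therefore at least $\varepsilon^2/2$ on one of them.

The exact solutions $y_k^\pm$ satisfy
$$\Lambda_\pm(y_k^\pm)=\lambda\theta-a_k,\qquad \Lambda_\pm(y)=(\lambda+\mu)y+\varepsilon\phi(y/\ell\mp1).$$
Both maps have slopes in $[\lambda,2\lambda]$ and differ by at most $2\varepsilon$. Hence $|y_k^+-y_k^-|\le2\varepsilon/\lambda$.

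**Lemma 2.** Let $K\ge2$ and $A\ge\varepsilon$, and let the $a_k$ be equally spaced from $-A$ to $A$. Suppose that
$$\zeta\ge2\cdot10^6\,\varepsilon^2\Big(\frac1{LK^2}+\frac\ell A\Big). \tag{7}$$
Then for every broadcast there are $\zeta$-inexact responses for the two families with the same mean and variance over clients.

*Proof.* The maps $\Lambda_\pm$ agree outside $(-2\ell,2\ell)$. They send this interval to a common interval of length at most $8\ell\lambda$. Only clients with $\lambda\theta-a_k$ in that interval can have $y_k^+\ne y_k^-$. Their fraction is at most
$$\min\{1,\ 1/K+4\ell\lambda/A\}\le1/K+2\sqrt{\ell\lambda/A}.$$
Consequently,
$$\rho:=\mathbb E_k|y_k^+-y_k^-|\le\frac{2\varepsilon}\lambda\Big(\frac1K+2\sqrt{\frac{\ell\lambda}A}\Big).$$

Let $m^\pm$ and $V^\pm$ be the mean and variance of the $y_k^\pm$. All these points lie within $2A/\lambda$ of $\lambda\theta/(\lambda+\mu)$. Thus $|m^+-m^-|\le\rho$ and $|V^+-V^-|\le8A\rho/\lambda$. The slope bounds also give
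$$|y_k^--m^-|\le\frac{2A}\lambda,\qquad V^-\ge\frac{\mathbb E_ka_k^2}{4\lambda^2}\ge\frac{A^2}{12\lambda^2}.$$

For the first family, return $y_k^+$. For the second, return
$$\theta_k=m^++(y_k^--m^-)\sqrt{V^+/V^-}.$$
The means and variances agree. Since $|\sqrt s-1|\le|s-1|$, we have $|\theta_k-y_k^-|\le193\rho$. By (1) and (7), the suboptimality is at most $\lambda(193\rho)^2\le\zeta$. ∎

Under full participation, the mean and variance determine $M^t$ and the law of $\mathbf y^t$. Lemma 2 therefore forces error at least $\varepsilon^2/2$.

Let $\Phi$ denote the minimum in Theorem 3. Take $\phi(s)=\max\{-1,\min\{s,1\}\}$, $\ell=2\varepsilon/L$, $\mu\in\{0,L/2\}$ and $\varepsilon^2=c_0\Phi$, where $c_0$ is a small absolute constant. The initial gap is at most $2c_0\Delta$.

If $K\ge2$ and $\Gamma\ge1$, take $A=H/2$. Then $\Phi\le2(LH\zeta)^{2/3}\le2H^2$ and $\Phi\le K^2L\zeta$. For small $c_0$, both $\varepsilon\le A$ and (7) follow.

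Otherwise $\Phi\le2L\zeta$. Take $a_k=0$ and return $y_k^+$ under both families. By (1), the suboptimality is at most $4\varepsilon^2/L\le\zeta$.

In either case $|a_k|\le H/2$, so $(1,H)$-LGD holds. If $\mu=0$ and $\Gamma\ge1$, the losses are also $H$-Lipschitz. ∎

### E. Proof of Proposition 1

To estimate $\nabla f_k(x)$, take $\lambda=8L$ and start with $g=0$. Broadcast $\theta=x+g/\lambda$ and replace $g$ by $g'=\lambda(\theta-\theta_k)$. Then $\theta_k=x+(g-g')/\lambda$. By (1), the distances $e,e'$ of $g,g'$ from $\nabla f_k(x)$ satisfy
$$e'\le\sqrt{18L\zeta}+(e+e')/8 .$$
After $j$ repetitions, the distance is at most $\sqrt{32L\zeta}+7^{-j}G$. Do this for each client in turn, average, and take a gradient step of size $1/L$. Apply (2), letting $j$ and the number of steps grow. ∎

### F. Proof of Theorem 4

*Lower bound.* Apply Lemma 2 to losses that depend only on the first coordinate. Use a fixed $C^\infty$ function $\phi$, and take $\mu=0$, $A=L_1/2$ and $\ell=C_1\varepsilon^{1/q}$.

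For $2\le j\le q+1$, the $j$-th derivative is at most $\varepsilon\ell^{1-j}\|\phi^{(j-1)}\|_\infty$. This is at most $L_j$ when $C_1$ is large and $\varepsilon\le1$. For small $\varepsilon$, we also have $\varepsilon\le A$ and $\varepsilon\ell\le\Delta$. Condition (7) holds with $\varepsilon=c_1\zeta^{q/(2q+1)}$, for small $c_1$ and the stated $K$. The error is thus at least $\varepsilon^2/2$.

*Upper bound.* For $\nu\in[0,1/(2L)]$, let $g_k^*(\nu)$ be the unique solution of $g=\nabla f_k(\theta-\nu g)$. This is the exact scaled update for $\lambda=1/\nu$, and $g_k^*(0)=\nabla f_k(\theta)$.

Since $\|(I+\nu\nabla^2f_k)^{-1}\|\le2$, the implicit function theorem shows that $g_k^*$ is $C^q$. Repeated differentiation bounds its first $q$ derivatives in terms of $L_1,\dots,L_{q+1}$. Its $q$-th finite difference is therefore $O(\nu^q)$. For $q\nu\le1/(2L)$, this says
$$\nabla f_k(\theta)=\sum_{j=1}^q(-1)^{j-1}\binom qj g_k^*(j\nu)+O(\nu^q).$$
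By strong convexity, an inexact scaled update differs from the exact one by at most $2\sqrt{\lambda\zeta}$.

The server broadcasts the same $\theta$ for $q$ rounds, with $\lambda=1/(j\nu)$ for $j=1,\dots,q$, and combines the estimates $\hat g$ with the coefficients above. The result has bias $O(\nu^q+\sqrt{\zeta/\nu})$ and bounded variance. Choose $\nu=\zeta^{1/(2q+1)}$, apply (2) with $\eta=1/(L\sqrt T)$, and let $T\to\infty$. ∎
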